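# How Many Gomory Functions Does a Mixed-Integer Value Function Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blair and Jeroslow showed that the value function of a rational mixed-integer program that is bounded in value is a minimum of finitely many Gomory functions. We determine how many are needed in the worst case. If the continuous columns and their costs are fixed, and the integer columns and their costs vary, the answer is exactly the number of minimal faces of the dual polyhedron of the continuous part. In particular, there is no bound for programs with two rows. We also give an explicit program of $O(n^2)$ bits that requires exactly $2^n$ Gomory functions, however long their formulas may be.

---

Let $z(b)$ denote the optimal value of

$$(\mathrm{MIP}_b)\qquad \begin{array}{ll} \inf & cx+dy\\ \text{subject to} & Ax+By=b\\ & x,y\ge 0,\quad x \text{ integer.}\end{array}$$

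The data and right-hand sides are rational, there are $m$ rows, and we assume $z(0)=0$.

If there are no continuous variables, $z$ agrees on its domain with one Gomory function, that is, a function built from linear forms by sums, non-negative multiples, maxima and round-ups [4]. Blair and Jeroslow showed that this fails for mixed programs [5, Example 4.5]. They repaired it by proving that there are Gomory functions $G_1,\dots,G_k$ with

$$z(b)=\min\{G_1(b),\dots,G_k(b)\}\quad\text{for all feasible } b \tag{1.1}$$

[5, Theorem 6.5]. We call the least possible $k$ the *width* of $z$ and write it $\omega(z)$. No restriction is placed on the length, depth or coefficients of the $G_i$.

One might hope for a small bound on the width. A single Gomory function approximates $z$ uniformly to any accuracy [5, Corollary 6.12], and linear programs, like pure integer programs, have width one. We show that the bound implicit in the method of [5] nevertheless cannot be lowered by even one term, whatever the continuous part of the program may be.

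Let $N(B,d)$ be the number of minimal faces of $D=\{\lambda\mid \lambda B\le d\}$. When $B$ has rank $m$, these are the vertices of $D$. Our main result is that, for every rational $B,d$ with $D\neq\emptyset$,

$$\max_{A,c}\ \omega(z)=N(B,d). \tag{1.2}$$

The maximum is over all rational $A,c$, with any number of columns, for which $z(0)=0$.

The example in [5] has width two, and we know of no larger published lower bound. Blair [3] later gave another closed form for $z$, with one term for each dual feasible basis of the continuous part. Its terms are not in general Gomory functions. Such closed forms have since been used to study mixed-integer and bilevel representability [1], [2]. Blair and Jeroslow [6] proved an exponential lower bound on the *length* of an optimal subadditive dual function of a pure integer program. That bound concerns programs of width one.

Section 2 collects definitions and the facts we use. Section 3 derives the upper bound in (1.2), which is a short consequence of [5].

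Section 4 proves the lower bound in (1.2). It holds even when $b$ is confined to one line. We deduce the exact worst case for a continuous part of full row rank and given dimensions.

The programs of Section 4 have many integer columns. Section 5 gives a second construction, of polynomial size, whose width is exponential.

## 2. Definitions and Preliminary Results

**A. Gomory functions.** The Gomory functions on $R^m$ form the smallest class that contains the rational linear functions and, with $F$ and $G$, contains $F+G$, $\max\{F,G\}$, $\lceil F\rceil$, and $\alpha F$ for rational $\alpha\ge0$. The class is preserved by rational linear substitutions.

**Theorem 2.1** [5, Theorem 3.2]: If $d=0$, there is a Gomory function equal to $z(b)$ for all feasible $b$.

A vector $\lambda$ is a *local subgradient* of $G$ at $p$ if $G(v)\ge G(p)+\lambda(v-p)$ for all $v$ in a neighborhood of $p$.

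**Lemma 2.2:** Let $G$ be a Gomory function.

(i) $G(0)=0$ and $G$ is subadditive.

(ii) $G$ has a local subgradient at every point. In particular, $G$ is lower semicontinuous.

(iii) For all $p,v$, the function $\theta\mapsto G(p+\theta v)$ is affine on some interval $(0,\varepsilon)$.

*Proof:* We use induction on the formation of $G$. Part (i) is standard [4]. Parts (ii) and (iii) hold for linear functions and pass to sums and non-negative multiples.

For a maximum, a local subgradient of a function attaining the maximum at $p$ gives (ii). Part (iii) holds because two distinct affine functions cross at most once.

Let $G=\lceil F\rceil$. Lower semicontinuity gives $F(v)>\lceil F(p)\rceil-1$ near $p$, so $\lambda=0$ gives (ii). The round-up of an affine function of $\theta$ is constant on some interval $(0,\varepsilon)$, which gives (iii). Q.E.D.

Our lower bounds rest only on these properties, so they remain true if the $G_i$ may have irrational coefficients. The following consequence of the definition is used in both.

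**Lemma 2.3:** Let $\lambda$ be a local subgradient of $G$ at $p$. If $G(p)\ge\zeta$ and $G(p+\theta v)\le\zeta+\theta\sigma$ for all small $\theta>0$, then $\lambda v\le\sigma$.

**B. The continuous part.** The assumption $z(0)=0$ implies $D\ne\emptyset$. Put $N=N(B,d)$ and choose rational points $a^1,\dots,a^N$, one in each minimal face of $D$. Let $K_h$ be the cone generated by the columns $B_j$ with $a^hB_j=d_j$. We use these standard facts:

- $dy\ge a^hBy$ for every $h$ and every $y\ge0$. If $y$ minimizes $dy$ for its value of $By$, equality holds for some $h$.
- Each $v\in K_h$ is $By$ for some $y\ge0$ with $dy=a^hv$.
- $K_h$ spans the column space of $B$, and $a^gB\ne a^hB$ when $g\neq h$.

We also use Meyer's theorem [9] that the optimum of $(\mathrm{MIP}_b)$ is attained whenever it is finite.

**C. Colorings and sums of sets.** Suppose finitely many points of a line are colored. A point is *exposed* on the line if it does not lie strictly between two points of its own color. With $k$ colors, at most $2k$ points are exposed.

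We need the inequality of Raikov and Kneser [7]: if $E,E'$ are non-empty compact subsets of a circle group with normalized measure $\mu$, then
$$\mu(E+E')\ge\min\{1,\mu(E)+\mu(E')\}.$$
We apply it by the familiar device of reducing a set modulo its diameter, as in [10].

**Lemma 2.4:** Given $\rho,J>0$ and a positive integer $k$, there is an $r$ with the following property. If $E\subset[0,\rho]$ is compact and has measure at least $\rho/k$, the $r$-fold sum $E+\dots+E$ contains a closed interval of length $2J$.

*Proof:* Translate $E$ so that $\min E=0$, and let $\ell=\max E$. Then $\rho/k\le\ell\le\rho$, and the image of $E$ in $R/\ell Z$ has normalized measure at least $1/k$. The $k$-fold sum of this image is compact and has full measure, so it is the whole circle.

Choose an integer $r'$ with $(r'-k)\rho/k\ge2J$. Each $t\in[k\ell,r'\ell]$ is a sum of $k$ elements of $E$ plus $j\ell$ for some integer $j$, and necessarily $0\le j\le r'$. Since $0,\ell\in E$, we may take $r=k+r'$. Q.E.D.

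## 3. One Function for Each Minimal Face Suffices

The next proof uses the rounding argument of [5, Theorem 6.5 and Corollary 6.12].

**Theorem 3.1:** $\omega(z)\le N(B,d)$.

*Proof:* Choose a positive integer $l$ such that all the vectors $l(c-a^hA)$ are integer. For each $h$, adjoin to $(\mathrm{MIP}_b)$ a free integer variable $x_0$ and the constraint
$$x_0\ge l(c-a^hA)x+l(d-a^hB)y,$$
and minimize $x_0$. The optimal value is $\lceil l(z(b)-a^hb)\rceil$, and the continuous variables now have zero cost. After putting this program in standard form, Theorem 2.1 supplies a Gomory function $G_h$ with
$$G_h(b)=a^hb+\tfrac1l\lceil l(z(b)-a^hb)\rceil\ge z(b)$$
for all feasible $b$.

If $(x,y)$ is optimal for $(\mathrm{MIP}_b)$, then $dy=a^h(b-Ax)$ for some $h$. For this $h$, the number $l(z(b)-a^hb)=l(c-a^hA)x$ is an integer. Hence $G_h(b)=z(b)$. Q.E.D.

The example from [5] indicates how a lower bound might be proved.

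**Example 3.2:** Let $z(b)$ be the distance from the scalar $b$ to the nearest integer. Near $b=1/2$ it equals $\min\{b,1-b\}$, which has no local subgradient at $1/2$. Thus $z$ is not a Gomory function.

It is not enough to imitate this with a point at which $N$ slopes meet. The $G_i$ may jump at that very point, and Lemma 2.3 then gives only one-sided information. We shall arrange many such points and use subadditivity to obtain two-sided bounds, for all $N$ slopes, at one of them.

## 4. The Bound Is Attained for Every Continuous Part

**Theorem 4.1:** Let $B,d$ be rational with $N=N(B,d)\ge2$. There are rational $A,c$ with $z(0)=0$, and a rational vector $e$, such that $z(te)$ is not, on its domain, the minimum of $N-1$ Gomory functions of the scalar $t$. Consequently $\omega(z)=N$.

With Theorem 3.1 this proves (1.2). The proof consists of a construction and three lemmas. Throughout, $k=N-1$.

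**The direction.** Choose a rational $e$ in the column space of $B$ such that the numbers $\sigma_h=a^he$ are distinct, and index them in increasing order.

Replacing $(c,d)$ by $(c-\lambda A,d-\lambda B)$ subtracts $\lambda b$ from $z(b)$ and $\lambda$ from each $a^h$. This change is reversible and does not affect the assertion. Taking $\lambda=(a^1+a^N)/2$ and scaling $e$, we may assume that the $\sigma_h$ are integers and
$$-S=\sigma_1<\dots<\sigma_N=S.$$

Choose rational vectors $v^h$ with $v^h+\theta e\in K_h$ for $0\le\theta\le1$. A large multiple of a relative interior point of $K_h$ will do. Put $C=\max_{g,h}|a^gv^h|$.

**The index set.** Let
$$M=8N^2,\qquad H=MS,\qquad Y=\{0,\dots,M-1\}\times\{0,\dots,H-1\},\qquad X=Y\times Y.$$
A point of $X$ is written $p=(u,w)$, with $u=(u_1,u_2)$ and $w=(w_1,w_2)$. Its *address* is
$$o(p)=2Hu+w\in Z^2.$$

Define $f_h(u)=u_2-\sigma_hu_1$. Any two values of $f_h$ on $Y$ are integers differing by less than $2H$. Therefore
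$$f_h(o(p))=2Hf_h(u)+f_h(w)$$
determines both $f_h(u)$ and $f_h(w)$.

An *$h$-block* is a non-empty level set in $X$ of $p\mapsto f_h(o(p))$. Thus $f_h(u)$ is constant on each $h$-block. Blocks belonging to different $h$ are regarded as different.

**The constants.** Put $q=(2H+1)M$ and $\rho=1/(2q)$. Let $r$ be given by Lemma 2.4 for $\rho$, $k$ and $J=M^2+1$.

Assign distinct primes, all at least $r+q(r+q)$, to the blocks. Let $n(h,p)$ be the prime of the $h$-block containing $p$, and let $P$ be the product of all the assigned primes. Choose integers $U$ and $L$, in this order, so that
$$U>P(q+H+2C+M),\qquad L>(2P+1)(H+2C+T), \tag{4.1}$$
where $T$ is the maximum over $X$ of $Uo_1(p)+U^2o_2(p)+u_1$. Set
$$t(p)=L+Uo_1(p)+U^2o_2(p)+u_1 .$$
The large constants serve, in the usual way, to aggregate several equations into one.

**The program.** There is one integer variable for each $h$ and each $p=(u,w)\in X$. Its column and cost are
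$$A_{h,p}=\frac{t(p)e-v^h}{n(h,p)},\qquad c_{h,p}=\frac{u_2-a^hv^h}{n(h,p)}. \tag{4.2}$$

Write $n=n(h,p)$. One unit of this variable, together with the vector $(v^h+\theta e)/n\in K_h$, shows that
$$z\!\left(\frac{t(p)+\theta}{n}\,e\right)\le\frac{u_2+\sigma_h\theta}{n}\qquad\text{for rational }\theta\in[0,1]. \tag{4.3}$$

**Lemma 4.2:** $z(t(p)e)=u_2$ for every $p=(u,w)\in X$. Moreover, $z(0)=0$.

*Proof:* Multiplying the solution used in (4.3) by $n$, with $\theta=0$, gives $z(t(p)e)\le u_2$. Let $(x,y)$ be any solution for $t(p)e$ with cost $\gamma\le u_2$. We show that $\gamma\ge u_2$.

With sums taken over all $h$ and all $p'=(u',w')\in X$, put
$$\xi_{h,p'}=\frac{x_{h,p'}}{n(h,p')},\qquad W=\sum\xi_{h,p'},\qquad \delta=t(p)-\sum\xi_{h,p'}\,t(p').$$
Then $By=\delta e+\sum\xi_{h,p'}v^h$. For every $g$, the inequality $dy\ge a^gBy$ gives
$$\gamma\ge\sum\xi_{h,p'}u'_2+\sigma_g\delta+\sum\xi_{h,p'}(a^g-a^h)v^h. \tag{4.4}$$
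Take $g=1$ or $g=N$ according to the sign of $\delta$. Since $\gamma<H$, $u_2'\ge0$ and $S\ge1$, we obtain
$$|\delta|\le H+2CW. \tag{4.5}$$

First we show that $W=1$. All the numbers $t(p')-L$ lie in $[0,T]$, so
$$L|1-W|\le|\delta|+T(1+W)\le(H+2C+T)(1+W).$$
Now $PW$ is an integer. If $W\ne1$, then $1+W\le2+|1-W|\le(2P+1)|1-W|$, contrary to (4.1).

Next we show that only one block is used. For an $h$-block $F$, let $n_F$ be its prime and let $x_F=\sum_{p'\in F}x_{h,p'}$. Then $\sum_Fx_F/n_F=1$. Multiplying by $P$ and reducing modulo $n_F$ shows that $n_F$ divides $x_F$. Hence $x_F=n_F$ for one block, say the $h$-block $F$, and all other blocks have $x_F=0$.

The $\xi_{h,p'}$ are therefore the weights of an average over $F$, which we denote by a bar. Put $\Delta=o(p)-\bar o$. Then $P\Delta$ is an integer vector, $|\Delta_1|\le q$, and
$$\delta=U\Delta_1+U^2\Delta_2+u_1-\bar u_1 .$$
By (4.5),
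$$|U\Delta_1+U^2\Delta_2|\le H+2C+M.$$
If $\Delta_2\ne0$, the left side is at least $U(U/P-q)$. If $\Delta_2=0$ and $\Delta_1\ne0$, it is at least $U/P$. Both cases contradict (4.1), so $o(p)=\bar o$.

Applying $f_h$ to this equation shows that $p\in F$. Hence $f_h(u)=f_h(\bar u)$, and (4.4) with $g=h$ becomes
$$\gamma\ge\bar u_2+\sigma_h(u_1-\bar u_1)=u_2 .$$

Finally, a solution of negative cost for the right-hand side $0$ could be added to an optimal solution for $t(p)e$. Thus $z(0)=0$. Q.E.D.

Suppose from now on that $z(te)=\min\{g_1(t),\dots,g_k(t)\}$ for all rational $t$ with $te$ feasible, where the $g_i$ are Gomory functions. For each $h$ and $p$, with $n=n(h,p)$, define
$$E_i(h,p)=\left\{\theta\in[0,\rho]\ \middle|\ g_i\!\left(\frac{t(p)+\theta}{n}\right)\le\frac{u_2+\sigma_h\theta}{n}\right\}. \tag{4.6}$$
These $k$ sets are closed, by lower semicontinuity. By (4.3) they cover the rationals in $[0,\rho]$, so they cover the whole interval. Choose $i=\chi_h(p)$ for which $E_i(h,p)$ has measure at least $\rho/k$. This defines $N$ colorings $\chi_1,\dots,\chi_N$ of $X$.

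An *$h$-line* is a non-empty subset of $X$ obtained by fixing $w$ and $f_h(u)$, or by fixing $u$ and $f_h(w)$. Each point lies on one $h$-line of each kind, and both are contained in its $h$-block.

**Lemma 4.3:** There is a $p\in X$ which, for every $h$, is exposed on neither of its $h$-lines under the coloring $\chi_h$.

*Proof:* For each $h$ there are at most $2\cdot2H\cdot|Y|=4MH^2$ $h$-lines, each with at most $2k$ exposed points. Over all $h$, this excludes at most $8kNMH^2<M^2H^2=|X|$ points. Q.E.D.

**Lemma 4.4:** Let $p=(u,w)$ be as in Lemma 4.3. If $i=\chi_h(p)$ and $n=n(h,p)$, then
$$g_i(t(p)+\theta)\le u_2+\sigma_h\theta\qquad\text{for }|\theta|\le1/n .$$

*Proof:* Write $\sigma=\sigma_h$ and $E=E_i(h,p)$. Call a pair $(j,\delta)$ *admissible* if
$$g_i\!\left(\frac{jt(p)+\delta}{n}\right)\le\frac{ju_2+\sigma\delta}{n}.$$
By subadditivity, sums of admissible pairs are admissible. The pair $(1,\theta)$ is admissible for $\theta\in E$. We must show that $(n,\delta)$ is admissible for $|\delta|\le1$.

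Since $p$ is not exposed, its block contains points
$$p'=(u+\alpha(1,\sigma),\,w),\qquad p''=(u,\,w-\beta(1,\sigma))$$
of color $i$, with integers $1\le\alpha,\beta\le M-1$. With $\tau=U+U^2\sigma$, we have
$$t(p')=t(p)+2H\alpha\tau+\alpha,\qquad t(p'')=t(p)-\beta\tau,$$
while $u_2'=u_2+\alpha\sigma$ and $u_2''=u_2$.

Choose one element from each of $E_i(h,p')$, $E_i(h,p'')$ and $E$. Add the corresponding inequalities in (4.6), with multiplicities $\beta$, $2H\alpha$ and $q-\beta-2H\alpha$, and apply subadditivity. The terms in $\tau$ cancel. We find that $(q,\alpha\beta+\varepsilon)$ is admissible for some $\varepsilon$ with $0\le\varepsilon\le q\rho=1/2$.

The same argument applies to the points of color $i$ on the opposite sides of $p$, with the sign of $\alpha\beta$ reversed. We thus obtain admissible pairs
$$(q,\delta_+),\ (q,\delta_-)\qquad\text{with}\qquad 1\le\delta_+\le M^2,\quad -M^2\le\delta_-\le-\tfrac12 .$$

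Write $n=r+r'+lq$ with $0\le r'<q$. The choice of the primes gives $l\ge r+q$. By Lemma 2.4, the $(r+r')$-fold sum of $E$ contains an interval $I$ of radius $M^2+1$. Its center lies in $[0,(r+q)/2]$, and $(r+r',\delta)$ is admissible for all $\delta\in I$.

Now translate $I$ a total of $l$ times. At each step add $(q,\delta_-)$ if the current center is positive, and $(q,\delta_+)$ otherwise. While the center exceeds $M^2$, each step lowers it by at least $1/2$ and leaves it positive. Once the center is in $[-M^2,M^2]$, it stays there. Since $l\ge r+q$, the final interval contains $[-1,1]$. The first component of the pairs is then $n$. Q.E.D.

*Proof of Theorem 4.1:* Take $p$ from Lemma 4.3 and fix a local subgradient $\lambda_i$ of each $g_i$ at $t(p)$. Lemma 4.2 gives $g_i(t(p))\ge u_2$.

If $\chi_h(p)=i$, Lemma 4.4 allows us to apply Lemma 2.3 in both directions, so $\lambda_i=\sigma_h$. Since the $\sigma_h$ are distinct, so are the $N$ colors $\chi_1(p),\dots,\chi_N(p)$. This contradicts $k=N-1$.

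Restricting (1.1) to the multiples of $e$ now shows that $\omega(z)\ge N$, and Theorem 3.1 gives equality. Q.E.D.

**Corollary 4.5:** Let $s>m\ge1$. Among programs in which $B$ has $s$ columns and full row rank $m$, the largest width is
$$\binom{s-\lceil m/2\rceil}{\lfloor m/2\rfloor}+\binom{s-\lfloor m/2\rfloor-1}{\lceil m/2\rceil-1}.$$
This is $2$ for one row, $s$ for two rows, and $2s-4$ for three rows.

*Proof:* By the upper bound theorem [8], in its dual form, this is the largest number of vertices of a polyhedron in $R^m$ defined by $s$ inequalities. It is attained by the polar of a rational cyclic polytope. Apply (1.2). Q.E.D.

Blair and Jeroslow proved (1.1) also for *pre-multiplied* programs, in which the right-hand side is a linear function of a parameter vector. For these programs, Theorem 4.1 shows that the number of terms is unbounded even with two rows and a single parameter.

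## 5. A Small Program of Exponential Width

The auxiliary notation of Section 4 is no longer in force. Let $n\ge1$ and $L=6n4^n$. Consider the program

$$\begin{array}{lll}
\min & \sum_{\nu=1}^n (y_{\nu1}+y_{\nu2})\\[2pt]
\text{subject to} & x_{\nu1}+y_{\nu1}-y_{\nu2}=b_{\nu1}\\
& Lx_{\nu2}-x_{\nu1}-y_{\nu3}=b_{\nu2} & (\nu=1,\dots,n)\\
& Lx_{\nu2}-x_{\nu1}+y_{\nu4}=b_{\nu3}\\
& y\ge0,\quad x\text{ integer and free in sign.}
\end{array}\tag{5.1}$$

Writing each free variable as a difference puts this in the form $(\mathrm{MIP}_b)$, with $3n$ rows and $8n$ variables. It takes $O(n^2)$ bits to write down.

**Theorem 5.1:** The value function $z$ of (5.1) has width exactly $2^n$.

Here $D$ has $2^n$ vertices $a$, whose $\nu$th parts are $(\pm1,0,0)$. The upper bound therefore follows from Theorem 3.1. The cone $K_a$ consists of the vectors $v$ with $a_{\nu1}v_{\nu1}\ge0$, $v_{\nu2}\le0$ and $v_{\nu3}\ge0$ for all $\nu$.

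Let $\Lambda$ be the lattice, of rank $2n$, generated by the integer columns. Then $z(q+b)=z(b)$ for $q\in\Lambda$.

Let $T=\{0,\dots,L-1\}^{3n}$. For $t\in T$ with $\nu$th part $(j,\alpha,\beta)$, define the $\nu$th part of $b(t)$ to be
$$(j/2,\ -\beta/L,\ L-j+\alpha/L).$$
Define $q_a(t)\in\Lambda$ to have $\nu$th part $(0,0,0)$ if $a_{\nu1}=1$, and $(j,L-j,L-j)$ if $a_{\nu1}=-1$. Put $v_a(t)=b(t)-q_a(t)$.

**Lemma 5.2:** For each vertex $a$, the map $t\mapsto v_a(t)$ is affine with non-singular linear part. For all $t\in T$, we have $v_a(t)\in K_a$ and $z(b(t))=av_a(t)$.

*Proof:* According to the sign of $a_{\nu1}$, the $\nu$th part of $v_a(t)$ is
$$(j/2,\ -\beta/L,\ L-j+\alpha/L)\qquad\text{or}\qquad(-j/2,\ j-L-\beta/L,\ \alpha/L).$$
This proves non-singularity and membership in $K_a$. It also gives a solution for $b(t)$ whose $\nu$th part costs $j/2$.

Conversely, integrality forces $0\le Lx_{\nu2}-x_{\nu1}\le L-j$ in every solution. If $0<x_{\nu1}<j$, then $0<Lx_{\nu2}<L$, which is impossible. So the $\nu$th part costs at least $|j/2-x_{\nu1}|\ge j/2$. Q.E.D.

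Suppose that (1.1) holds with $k<2^n$. Fix $q\in\Lambda$, a vertex $a$ and $t\in T$, and write $v=v_a(t)$. For rational $\theta>0$, we have $z(q+\theta v)\le\theta av$.

By Lemma 2.2(iii), each function $G_i(q+\theta v)-\theta av$ has constant sign on a sufficiently short interval $(0,\varepsilon)$. We can therefore choose a color $i=\chi(q,a,t)$ such that
$$G_i(q+\theta v)\le\theta av\qquad\text{for all small }\theta\ge0. \tag{5.2}$$
The case $\theta=0$ follows from lower semicontinuity. In particular, $q$ belongs to the monoid
$$M_i=\{q\in\Lambda\mid G_i(q)\le0\}.$$

For each triple $(i,a,t)$ that occurs, select one $q$ with $\chi(q,a,t)=i$ and put $g(i,a,t)=lq$, where $l$ is a large integer. Apply (5.2) at $\theta/l$ and add $l$ copies. This gives
$$G_i\big(g(i,a,t)+\theta v_a(t)\big)\le\theta av_a(t)\qquad\text{for }0\le\theta\le1. \tag{5.3}$$

Let $\Gamma_i\subset M_i$ be the finite set of vectors $g(i,a,t)$. Call $q\in\Lambda$ *regular* if, for every $i$ with $q\in M_i$, we have $q-g-g'\in M_i$ for all $g,g'\in\Gamma_i$.

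**Lemma 5.3:** There are $q\in\Lambda$ and $t\in T$ such that, for every vertex $a$:

(i) $q+q_a(t)$ is regular;

(ii) $t$ is not exposed on any axis-parallel line of $T$ under the coloring $t'\mapsto\chi(q+q_a(t),a,t')$.

*Proof:* Identify $\Lambda$ with $Z^{2n}$ through the variables $x$. Let $Q_R$ be the set of lattice points whose coordinates are at most $R$ in absolute value.

Fix $i$ and $f=g+g'$ with $g,g'\in\Gamma_i$. The set $\{q\in M_i\mid q-f\notin M_i\}$ is empty if $f=0$. Otherwise it has at most one point in each coset of $Zf$, because $M_i+f\subset M_i$. Only $O(R^{2n-1})$ cosets meet $Q_R$, since each of them contains a point $q\in Q_R$ with $q-f\notin Q_R$. There are finitely many choices of $i$ and $f$, so $Q_R$ contains $O(R^{2n-1})$ irregular points.

The grid $T$ has $3n|T|/L$ axis-parallel lines. Hence a coloring with $k$ colors exposes at most $6nk|T|/L$ of its points.

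For each $a$, the map $(q,t)\mapsto(q+q_a(t),t)$ is injective from $Q_R\times T$ into $Q_{R+L}\times T$. The number of pairs in $Q_R\times T$ that violate (i) or (ii) for some $a$ is therefore at most
$$2^n|T|\left(\frac{6nk}{L}|Q_{R+L}|+O(R^{2n-1})\right)=\left(\frac{k}{2^n}+o(1)\right)|Q_R|\,|T|$$
as $R\to\infty$. For large $R$, some pair remains. Q.E.D.

*Proof of Theorem 5.1:* Take $q,t$ from Lemma 5.3 and put $p=q+b(t)$. Fix a local subgradient $\lambda_i$ of each $G_i$ at $p$.

Given a vertex $a$, write
$$q'=q+q_a(t),\qquad i=\chi(q',a,t),\qquad v=v_a(t).$$
Then $p=q'+v$, and $G_i(p)\ge z(p)=av$ by Lemma 5.2.

Let $t'$ be any point with $\chi(q',a,t')=i$. Put $v'=v_a(t')$, $g=g(i,a,t)$ and $g'=g(i,a,t')$. For $0\le\theta\le1$,
$$p+\theta(v'-v)=(q'-g-g')+\big(g+(1-\theta)v\big)+(g'+\theta v').$$
The first summand lies in $M_i$, since $q'\in M_i$ and $q'$ is regular. Subadditivity and (5.3) give
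$$G_i\big(p+\theta(v'-v)\big)\le av+\theta a(v'-v).$$
By Lemma 2.3, $(\lambda_i-a)(v'-v)\le0$.

By Lemma 5.3(ii), we may choose $t'$ on either side of $t$ along each of the $3n$ axes. Since the linear part of $v_a$ is non-singular, it follows that $\lambda_i=a$. Thus each of the $2^n$ vertices occurs among $\lambda_1,\dots,\lambda_k$, contradicting $k<2^n$. Q.E.D.

In (1.1) the minimum is taken last. Our final result allows it anywhere. Consider straight-line programs that start from linear functions and use the Gomory operations and the minimum of two functions. Intermediate results may be reused.

**Corollary 5.4:** The least number of minimum steps in such a program that computes the value function of (5.1) on its domain is exactly $n$.

*Proof:* Suppose there are $j$ minimum steps. Replacing each by one of its two arguments gives at most $2^j$ Gomory functions. All the operations are monotone, so each of these functions is at least the computed function. At any given $b$, choosing the smaller argument at every step gives equality. Theorem 5.1 now implies $j\ge n$.

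Conversely, $z$ is a sum of $n$ value functions, each of which is the minimum of two Gomory functions by Theorem 3.1. Q.E.D.
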